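# Near-Optimal Query Complexity of Federated Black-box Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated black-box discrete prompt learning, clients tune a distribution over prompts of $n$ tokens from a vocabulary of size $N$, and pay for every query to a language model. The analysis of Wang et al. (2025) reaches an $\epsilon$-stationary point with $O((nN)^{7/2}\epsilon^{-7})$ loss evaluations under bounded client heterogeneity. We give an algorithm that needs $O(N\epsilon^{-3}\log(nN/\epsilon))$ evaluations and assumes only a bounded loss. It certifies that no change at one prompt position lowers the expected loss by more than $\epsilon$, a guarantee that also controls the gradient. We then prove that every algorithm needs $\Omega(N\epsilon^{-3}/\log(1/\epsilon))$ evaluations for this guarantee, already for prompts of logarithmic length. The best earlier bounds we know of, from the theory of potential games, were $\tilde O(nN\epsilon^{-3})$ and a lower bound of order $\epsilon^{-2}$.

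## 1. Introduction

A language model served through an API reveals losses but not gradients. Black-box Discrete Prompt Learning (BDPL; Diao et al., 2022) therefore learns one categorical distribution per prompt position from the losses of sampled prompts. Lin et al. (2023) brought this method to federated learning. Wang et al. (2025) analyzed its Gumbel-Softmax version, Fed-BDPL, and recommended activating one client per round (FedOne).

Their main theorem gives an average squared gradient norm of $O(nN/\sqrt T)$ after $T$ iterations, each evaluating $T^{1/4}$ prompts on $\sqrt T$ examples. Two questions remain. The first is how far this cost can be reduced. The second is whether one client per round is really optimal. Their argument minimizes an upper bound for one algorithm, which cannot exclude better methods.

We answer both questions up to logarithmic factors. Our measure of accuracy is the *gap*: the largest decrease in expected loss available by changing one position. The table lists query counts, omitting logarithms.

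| Result | Gradient norm $\le\epsilon$ | Gap $\le\epsilon$ |
|---|---|---|
| Fed-BDPL (Wang et al., 2025) | $(nN)^{7/2}\epsilon^{-7}$ | |
| Frank–Wolfe with exploration (Dong et al., 2024) | | $\mathrm{poly}(n,N)\,\epsilon^{-5}$ |
| Nash-CA (Song et al., 2022) | | $nN\epsilon^{-3}$ |
| **Our upper bound** | $n^{3/2}N\epsilon^{-3}$ | $N\epsilon^{-3}$ |
| **Our lower bound** | | $N\epsilon^{-3}$ |

The contributions are these:

- **An algorithm whose query cost is logarithmic in the prompt length.** It allows arbitrary heterogeneity and certifies its output with high probability.
- **A lower bound for all algorithms that matches up to logarithms.** It holds for prompts of length $O(\log(1/\epsilon))$, so it rules out any bound $\mathrm{poly}(n,N)\,\epsilon^{-3+c}$ with $c>0$.
- **The effect of client participation.** One client per round is query-optimal up to logarithms. So is any number up to about $1/\epsilon$, with proportionally fewer rounds.

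## 2. Method

### 2.1 Federated Black-box Prompt Learning Framework

There are $K$ clients. Client $k$ holds a dataset $D^k$ of $M^k$ labeled examples, and $M=\sum_kM^k$. A prompt is a string $x\in[N]^n$. One **query** reveals the loss $\ell(x;\xi)$ of one prompt on one example. The global loss is
$$f(x)=\frac1M\sum_{k=1}^K\sum_{\xi\in D^k}\ell(x;\xi).$$
As in BDPL, we learn a product distribution $\pi=\pi_1\otimes\dots\otimes\pi_n$. Define
$$F(\pi)=\mathbb E_{x\sim\pi}f(x),\qquad F_{ij}(\pi)=\mathbb E_{x\sim\pi}f(j,x_{-i}),\qquad \mathrm{Gap}(\pi)=\max_{i,j}\big[F(\pi)-F_{ij}(\pi)\big].$$

Fed-BDPL uses positive parameters $\alpha$, a temperature $\tau$, and a vector $g$ of independent Gumbel variables. Token $i$ then has the law
$$\pi_i(\alpha)=\mathbb E_g\,\mathrm{softmax}\big((\log\alpha_i+g)/\tau\big).$$
Under the condition $\alpha_{ij}\ge\nu$ of Wang et al., Lemma A.1 shows that
$$\|\nabla_\alpha F(\pi(\alpha))\|_2\le\frac{2\sqrt n}{\tau\nu}\,\mathrm{Gap}(\pi(\alpha)).\tag{1}$$

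There is no converse. Multiplying $\alpha$ by $c$ leaves $\pi(\alpha)$ unchanged and divides the gradient by $c$. A small gradient can thus be produced without any query, so optimality must be judged by a stronger criterion such as the gap.

### 2.2 Black-box Queries on the Client

Given a prompt distribution $\rho$, one communication round $\mathrm{Round}(\rho)$ proceeds as follows. The server draws $K_*$ clients independently, with probabilities $M^k/M$, and sends each an independent prompt $x^a\sim\rho$. Each client evaluates its prompt on one uniformly random local example and returns the loss $y^a$. The server forms the vector $Z$ with entries
$$Z_{\varnothing}=\frac1{K_*}\sum_a y^a,\qquad Z_{ij}=\frac1{K_*}\sum_a y^a\,\mathbf 1[x^a_i=j].$$
Their means are $F(\rho)$ and $\rho_{ij}F_{ij}(\rho)$, however the data are divided among clients.

### 2.3 Algorithm

For an accuracy $\epsilon\in(0,1]$ and a failure probability $p\in(0,1)$, set
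$$\beta=\frac{\epsilon}{22},\qquad \lambda=\frac{\beta}{\sqrt N},\qquad \iota=10\ln\frac{nN}{\beta p},$$
$$m=\Big\lceil\max\Big\{\frac{9N\iota}{K_*\beta^2},\frac N\beta\Big\}\Big\rceil,\qquad \eta=\frac1m,\qquad T=\Big\lceil\frac{2m}\epsilon\Big\rceil .$$

> **Algorithm 1: Federated Optimistic Prompt Learning (Fed-OPL)**
>
> Let $\pi^0$ be uniform. Let $\hat g^0$ be the average of $m$ calls to $\mathrm{Round}(\pi^0)$.
>
> For $t=0,\dots,T-1$:
>
> 1. Choose $(i,j)$ minimizing $\mathrm{LCB}^t_{ij}=\hat g^t_{ij}/\pi^t_{ij}-\lambda/\sqrt{\pi^t_{ij}}$.
> 2. Record the certificate $C_t=\hat g^t_\varnothing+\lambda-\mathrm{LCB}^t_{ij}$.
> 3. Let $\rho^t$ be $\pi^t$ with its $i$-th factor replaced by $(1-\beta)e_j+\beta\mathbf 1/N$.
> 4. Obtain $Z^t=\mathrm{Round}(\rho^t)$.
> 5. Set $\pi^{t+1}=(1-\eta)\pi^t+\eta\rho^t$ and $\hat g^{t+1}=(1-\eta)\hat g^t+\eta Z^t$.
>
> Return the $\pi^t$ with the smallest $C_t$.

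The distributions $\pi^t$ and $\rho^t$ differ in only one factor, so their mixture is again a product distribution. Step 5 averages distributions and observations with the same weights. The weighted query history therefore behaves like a sample from the *current* distribution, at all $n$ positions at once.

## 3. Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Bounded Loss).** Every loss $\ell(x;\xi)$ lies in $[0,1]$.

This is the condition $|\ell|\le G$ of Wang et al. after rescaling. In the original units, replace $\epsilon$ by $\epsilon/(2G)$. Their assumptions on gradient variance and client heterogeneity are not used.

### 3.2 The Convergence of Fed-OPL

**Theorem 3.2.** Under Assumption 3.1, for all $n,N,K,K_*\ge1$, with probability at least $1-p$,
$$\mathrm{Gap}(\pi^t)\le C_t\ \text{ for all }t<T,\qquad\text{and}\qquad\frac1T\sum_{t=0}^{T-1}C_t\le\epsilon .$$
In particular, the output has gap at most $\epsilon$. The algorithm uses
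$$O\Big(\frac{N\iota}{K_*\epsilon^3}+\frac N{\epsilon^2}\Big)\text{ rounds}\qquad\text{and}\qquad O\Big(\frac{N\iota}{\epsilon^3}+\frac{K_*N}{\epsilon^2}\Big)\text{ queries}.$$

Appendix A contains the proof.

**Corollary 3.3 (Gradient Norm).** Suppose $|\ell|\le G$, and let $\tau,\nu>0$ and $0<\epsilon\le 4G\sqrt n/(\tau\nu)$. With $K_*=1$ and
$$\tilde O\Big(n^{3/2}N\Big(\frac{G}{\tau\nu\epsilon}\Big)^3\Big)$$
queries, one obtains parameters $\alpha\ge\nu$ such that $\|\nabla_\alpha F\|_2\le\epsilon$ with probability at least $1-p$. The bound holds for every $\alpha\ge\nu$ representing the output distribution, so it does not rely on rescaling.

For fixed $G,\tau,\nu$, the bound of Wang et al. requires $T$ of order at least $(nN)^2\epsilon^{-4}$, and hence $T^{7/4}$ queries. Our total number of queries is of smaller order than even their number of iterations.

### 3.3 The Optimality of Fed-OPL

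**Theorem 3.4.** There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $N\ge5$ and $n\ge C\log(1/\epsilon)$. Suppose a randomized algorithm makes at most $Q$ queries and, on every instance satisfying Assumption 3.1, returns a product distribution of gap at most $\epsilon$ with probability at least $2/3$. Then
$$Q\ge\frac{cN}{\epsilon^3\log(1/\epsilon)}.$$
This holds even if all clients have identical data and the algorithm chooses clients, examples and prompts adaptively.

Appendix B contains the proof. The two theorems immediately give the following.

**Corollary 3.5 (The Impact of $K_*$).** In the range of Theorem 3.4, take $p=1/3$ and any $1\le K_*\le\iota/\epsilon$. The query count of Fed-OPL is within a factor $O(\log(nN/\epsilon)\log(1/\epsilon))$ of the best possible under any participation scheme. It uses $O(N\iota/(K_*\epsilon^3))$ rounds.

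**Remark 3.6.** For fixed $N$, a logarithmic prompt length is necessary in Theorem 3.4, because estimating the loss of every prompt costs only $\tilde O(N^n\epsilon^{-2})$ queries.

## 4. Related Works

### 4.1 Federated Prompt Tuning

The problem and the question about $K_*$ come from Wang et al. (2025), whose bounds we quote as stated. FedPOB (Lu et al., 2025) later applied federated bandits to prompt selection, modeling the score as linear in a prompt embedding. We impose no model on the loss.

### 4.2 Variance Reduction

The exponent $\epsilon^{-3}$ for the gradient norm is known from variance reduction (Cutkosky and Orabona, 2019), including for policy gradients (Xu et al., 2020) and federated learning (Khanduri et al., 2021). We do not claim that exponent in Corollary 3.3 as new. Those gradient guarantees do not control the gap.

Arjevani et al. (2023) prove an $\epsilon^{-3}$ lower bound for general stochastic gradient oracles, in dimension polynomial in $1/\epsilon$. It does not cover discrete loss queries. We use their general plan of a chain that is revealed slowly.

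### 4.3 Potential Games and Bandits

A distribution of gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium of the game in which the $n$ positions share the cost $f$. The closest work is that of Song, Mei and Bai (2022). Their Nash-CA algorithm uses $\tilde O(nN\epsilon^{-3})$ samples in this setting and returns a pure equilibrium. Their lower bound scales as $\epsilon^{-2}$. Theorem 3.2 removes the factor $n$ by returning a distribution, as BDPL does. Theorem 3.4 closes the gap in the exponent, for both pure and mixed outputs.

Dong et al. (2024) already combine Frank–Wolfe steps, uniform exploration and a moving average, building on Zhang et al. (2020). Their players are decentralized, whereas our server coordinates the positions.

Our other ingredients also have precedents:

- block Frank–Wolfe steps (Lacoste-Julien et al., 2013);
- optimism within Frank–Wolfe (Berthet and Perchet, 2017);
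- discounted confidence bounds (Garivier and Moulines, 2011);
- the square-root potential (Audibert and Bubeck, 2009).

Hiding a path while excluding spurious solutions is the method of Hubáček and Yogev (2017) and Babichenko and Rubinstein (2020). Our information bound for one token is the bandit argument of Auer et al. (2002).

## 5. Discussions and Future Works

**Scope.** Theorem 3.2 concerns a new update rule and does not sharpen the analysis of Fed-BDPL itself. Its guarantee is local optimality of a prompt distribution. We report no experiments.

**Communication.** Each activated client receives $n$ tokens and returns one number, but takes no local steps. We have not determined the optimal number of rounds or the exact logarithmic factors.

## 6. Conclusion

For $N\ge5$ and prompts of at least logarithmic length, reaching gap $\epsilon$ takes $N\epsilon^{-3}$ queries up to logarithmic factors, under any client heterogeneity. One client per round attains this cost. Moderately many clients attain it in fewer rounds.

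## Appendix A. Convergence Analysis

### A.1 Lemmas

The first lemma connects the gap with the Gumbel-Softmax parameters.

**Lemma A.1 (Gap and gradient).** Inequality (1) holds for all $\alpha\ge\nu$. Every product distribution with full support equals $\pi(\alpha)$ for some $\alpha\ge\nu$.

*Proof.* Fix $i$. Put $\theta=\log\alpha_i$, $P=\mathrm{softmax}((\theta+g)/\tau)$ and $\Delta_j=F_{ij}-\min_lF_{il}\ge0$. The values $F_{ij}$ do not depend on $\theta$, so
$$\frac{\partial F}{\partial\theta_j}=\frac1\tau\,\mathbb E\big[P_j(\Delta_j-\langle P,\Delta\rangle)\big].$$
It follows that
$$\sum_j\Big|\frac{\partial F}{\partial\theta_j}\Big|\le\frac2\tau\langle\pi_i,\Delta\rangle\le\frac2\tau\,\mathrm{Gap}(\pi).$$
Dividing by $\alpha_{ij}\ge\nu$ and summing squares over $i$ gives (1).

For the second claim, let $\Lambda(\theta)=\tau\,\mathbb E\ln\sum_je^{(\theta_j+g_j)/\tau}$. Then $\nabla\Lambda=\mathbb EP$. Also $\Lambda(\theta)\ge\max_j\theta_j$, since $\mathbb Eg_j>0$. The function $\Lambda(\theta)-\langle\pi_i,\theta\rangle$ is unchanged by adding a constant to all entries of $\theta$, and it is at least
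$$(\min_j\pi_{ij})(\max_j\theta_j-\min_j\theta_j).$$
It therefore has a minimizer, at which $\mathbb EP=\pi_i$. Shift this minimizer so that $\min_j\theta_j=\ln\nu$. ∎

By induction, the iterates of Algorithm 1 satisfy
$$\pi^t_{ij}\ge\beta/N\ge\eta.\tag{2}$$
The next lemma shows that old observations remain valid as the distribution moves.

**Lemma A.2 (Confidence bounds).** With probability at least $1-p$, for all $t<T$ and all $i,j$,
$$|\hat g^t_\varnothing-F(\pi^t)|\le\lambda,\qquad\Big|\frac{\hat g^t_{ij}}{\pi^t_{ij}}-F_{ij}(\pi^t)\Big|\le\frac\lambda{\sqrt{\pi^t_{ij}}}.$$

*Proof.* Fix $t,i,j$, and list the queries $a$ made before iteration $t$ in order. Give each initial query the weight $\omega_a=(1-\eta)^t\eta/K_*$. Give each query of iteration $s<t$ the weight $\omega_a=(1-\eta)^{t-1-s}\eta/K_*$. These weights are deterministic and at most $\bar\omega:=\lambda^2/(9\iota)$.

Let $\rho_a$ be the conditional law of $x^a$ given the earlier queries and answers. Put $Y_a=y^a\mathbf 1[x_i^a=j]$. Unrolling step 5 gives
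$$\hat g^t_{ij}=\sum_a\omega_aY_a,\qquad \pi^t=\sum_a\omega_a\rho_a .$$
The second identity is an equality of measures on $[N]^n$, and it holds on every run. Integrate $f(x)\mathbf 1[x_i=j]$ and $\mathbf 1[x_i=j]$ against it. Since $Y_a^2\le\mathbf 1[x^a_i=j]$, we get
$$\sum_a\omega_a\mathbb E[Y_a\mid\text{past}]=\pi^t_{ij}F_{ij}(\pi^t),\qquad \sum_a\omega_a^2\,\mathrm{Var}(Y_a\mid\text{past})\le\bar\omega\,\pi^t_{ij}.$$

Thus $D=\hat g^t_{ij}-\pi^t_{ij}F_{ij}(\pi^t)$ is a sum of martingale differences, each bounded by $\bar\omega$. Fix $0<\theta\le1/\bar\omega$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives, by successive conditioning,
$$\mathbb E\exp\Big(\pm\theta D-\theta^2\sum_a\omega_a^2\,\mathrm{Var}(Y_a\mid\text{past})\Big)\le1.$$
By Markov's inequality, $|D|\le\theta\bar\omega\pi^t_{ij}+\iota/\theta$ except with probability $2e^{-\iota}$.

Apply this with $\theta=\sqrt{\iota/(\bar\omega\zeta)}$ for every power of two $\zeta\in[\beta/N,1]$. These choices are allowed because $\theta\bar\omega=\lambda/(3\sqrt\zeta)\le1$. By (2), one such $\zeta$ satisfies $\pi^t_{ij}\le\zeta<2\pi^t_{ij}$. For that value,
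$$|D|\le\frac\lambda3\Big(\frac{\pi^t_{ij}}{\sqrt\zeta}+\sqrt\zeta\Big)\le\lambda\sqrt{\pi^t_{ij}}.$$
Replacing the indicator by $1$ gives the bound for $\hat g^t_\varnothing$.

There are at most $N/\beta$ values of $\zeta$. Also $m\le10N\iota/\beta^2$, so $T\le N\iota/\beta^3$. The total failure probability is at most
$$2T(nN+1)\frac N\beta e^{-\iota}\le\frac{4nN^3}{\beta^4}e^{-\iota/2}\le p.\qquad∎$$

Optimism may select a token that raises the loss. The following potential pays for such steps. Define
$$R(\pi)=\sum_{i=1}^n\Big(\sqrt N-\sum_{l=1}^N\sqrt{\pi_{il}}\Big).$$
Then $R\ge0$ by Cauchy–Schwarz, and $R(\pi^0)=0$.

**Lemma A.3 (Cost of exploration).** If iteration $t$ selects $(i,j)$, then
$$R(\pi^{t+1})-R(\pi^t)\le\eta\sqrt N-\frac{\eta}{4\sqrt{\pi^t_{ij}}}.$$

*Proof.* Only factor $i$ changes. For every $l$,
$$\sqrt{\pi^{t+1}_{il}}\ge\sqrt{(1-\eta)\pi^t_{il}}\ge(1-\eta)\sqrt{\pi^t_{il}}.$$
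For $l=j$, inequality (2) gives $\pi^{t+1}_{ij}\le2\pi^t_{ij}$. Hence the first inequality above has slack
$$\sqrt{\pi^{t+1}_{ij}}-\sqrt{(1-\eta)\pi^t_{ij}}\ge\frac{\eta(1-\beta)}{2\sqrt{2\pi^t_{ij}}}\ge\frac\eta{4\sqrt{\pi^t_{ij}}}.$$
Sum over $l$ and use $\sum_l\sqrt{\pi^t_{il}}\le\sqrt N$. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Work on the event of Lemma A.2. Every $\mathrm{LCB}^t_{ij}$ is at most $F_{ij}(\pi^t)$, and $\hat g^t_\varnothing+\lambda\ge F(\pi^t)$. Hence $\mathrm{Gap}(\pi^t)\le C_t$. For the selected pair, the same lemma gives
$$C_t\le F(\pi^t)-F_{ij}(\pi^t)+2\lambda+\frac{2\lambda}{\sqrt{\pi^t_{ij}}}.$$
Linearity of $F$ in the $i$-th factor gives
$$F(\pi^{t+1})-F(\pi^t)\le\eta\big(F_{ij}(\pi^t)+\beta-F(\pi^t)\big).$$

Let $\Psi=F+8\lambda R$. Combining these two inequalities with Lemma A.3,
$$\Psi(\pi^{t+1})-\Psi(\pi^t)\le\eta\big(-C_t+2\lambda+\beta+8\lambda\sqrt N\big)\le\eta(11\beta-C_t).$$
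Since $\Psi(\pi^0)\le1$ and $\Psi\ge0$, summing over $t$ yields
$$\frac1T\sum_{t<T}C_t\le\frac mT+11\beta\le\epsilon.$$
There are $m+T$ rounds, with $K_*$ queries each. ∎

*Proof of Corollary 3.3.* Run Algorithm 1 on the loss $(\ell+G)/(2G)$ with accuracy $\tau\nu\epsilon/(4G\sqrt n)$. In the original units, the output has gap at most $\tau\nu\epsilon/(2\sqrt n)$. It has full support by (2), so Lemma A.1 applies. Finding $\alpha$ requires no queries. ∎

## Appendix B. Lower Bound Analysis

Throughout, $\epsilon$ is below a sufficiently small absolute constant. Terms $o(1)$ vanish as $\epsilon\to0$, uniformly in $n$ and $N$.

### B.1 Notations and the Hard Instance

The instance hides a chain of keys, stored alternately in two blocks of the prompt. When one block is close to a key, the loss carries a faint signal about the next key. One extra token acts as a switch that removes spurious solutions. Set
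$$\gamma=16\epsilon,\qquad r=\lceil100\ln(1/\gamma)\rceil,\qquad w=40r,\qquad\varphi=80\gamma,\qquad\delta=640\gamma,$$
$$L=\Big\lfloor\frac1{200w\delta}\Big\rfloor,\qquad A=\Big\lfloor\frac{N-1}2\Big\rfloor\ge2.$$

**Prompts.** Label the tokens $0,\dots,N-1$. The first token defines a bit $b$, equal to $1$ when that token is nonzero. The next $2w$ tokens form a string $z$, split into blocks $0$ and $1$ of length $w$. All other positions are ignored.

**Keys.** For $-1\le t\le L+1$, the key $\kappa_t$ is a string of length $w$ assigned to block $t\bmod2$. The key $\kappa_0$ is all zeros. The other keys are independent and uniform:

- on $\{1,\dots,A\}^w$ if $t\equiv1,2\pmod4$;
- on $\{A+1,\dots,2A\}^w$ otherwise.

Thus $\kappa_{t-1}$ and $\kappa_{t+1}$ differ at every position.

Call the keys *separated* if any two in the same block have Hamming distance greater than $10r$. Each such distance has mean at least $20r$. By Hoeffding's inequality, separation fails with probability at most $(L+3)^2e^{-5r}=o(1)$.

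**Reward.** Let $d_t(z)$ be the Hamming distance from $\kappa_t$ to its block of $z$. For $0\le t\le L$, put
$$h_t=(2t-1)w+d_{t-1}-d_{t+1}.$$
This function depends only on the block opposite to $\kappa_t$. For $e=\pm1$,
$$(2t-2)w\le h_t\le2tw,\qquad e\,h_t=\text{const}+d_{t-e}-d_{t+e}.\tag{3}$$

Let $S(z)=\{t\in\{0,\dots,L\}:d_t(z)\le4r\}$. Say that $z$ *clashes* if two elements of $S(z)$ differ by at least $2$. Define:

- $\chi(z)=1$ if $z$ clashes, and $0$ otherwise;
- $V(z)=1$ if $z$ does not clash and $d_t(z)\le2r$ for some $t\in S(z)$, and $0$ otherwise;
- $h(z)$ as the average of $h_t(z)$ over $t\in S(z)$, with $h(z)=0$ if $z$ clashes or $S(z)$ is empty;
- $B(z)$ as the number of zeros in $z$.

The reward and the ideal loss are
$$u(b,z)=\varphi B-\chi+b(V-0.9)+\delta(2b-1)h,\qquad f^\circ=\frac12-\frac u8.$$
We have $\delta|h|\le0.01$ and $\varphi B\le0.01$. Hence $|u|\le2$ and $f^\circ\in[1/4,3/4]$.

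### B.2 Lemmas

The first lemma shows that every approximate solution reveals the last key.

**Lemma B.1 (No spurious solutions).** Suppose the keys are separated. Let $\pi$ be a product distribution for which no change of one factor raises $\mathbb Eu$ by more than $\gamma$. Then $\Pr_\pi[d_L\le2r]\ge1/2$.

*Proof.* Write $q=\Pr[b=1]$, $\sigma=\delta(2q-1)$ and $v=\mathbb EV$. The advantage of $b=1$ over $b=0$ is $v-0.9+2\delta\mathbb Eh$, which is within $0.02$ of $v-0.9$. If $v\le0.8$, then $0.08q\le\gamma$. If $v\ge0.95$, then $0.03(1-q)\le\gamma$. Therefore
$$v\le0.8\ \Rightarrow\ q\le13\gamma,\qquad\qquad v\ge0.95\ \Rightarrow\ \sigma\ge\delta/2.\tag{4}$$
Averaged over $b$, the reward is a constant plus
$$W(z)=\varphi B-\chi+qV+\sigma h.$$

Let $\bar d_t=\mathbb Ed_t$, and let $\mathcal E$ be the event that $|d_t(z)-\bar d_t|\le r-1$ for all $t$. By Hoeffding's inequality,
$$\Pr[\mathcal E^c]\le2(L+3)e^{-2(r-1)^2/w}\le\gamma^2.$$

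A *move* turns $z$ into $z'$ by applying a fixed map to the token at one fixed position. It changes only one factor of $\pi$. Since $|W|\le1.02$, for any random variable $Y$ with $|Y|\le2$,
$$W(z')-W(z)\ge Y\text{ on }\mathcal E\quad\Longrightarrow\quad\mathbb EY\le\gamma+5\gamma^2\le2\gamma.\tag{5}$$

Call an index $t$ *locked* if $\bar d_t\le r$. Call an index $t\in\{0,\dots,L\}$

- *held* if $\Pr[d_t\le2r]\ge1/2$;
- *near* if $\bar d_t\le3r$;
- *live* if $\bar d_t\le5r$.

On $\mathcal E$, the following hold at both $z$ and $z'$. Locked indices have $d_t\le2r$. Indices in $\{0,\dots,L\}$ that are not near have $d_t>2r$. The set $S$ contains all near indices and only live ones. Within $\{0,\dots,L\}$, locked implies held, held implies near, and near implies live.

By separation, each block has at most one index with $\bar d_t\le5r$. We also use the following fact.

**(P)** If $t$ is live and $t'\ne t$ belongs to the same block, some position $i$ has $\Pr[z_i=\kappa_{t,i}]\ge1/2$ and $\kappa_{t,i}\ne\kappa_{t',i}$.

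Indeed, at most $10r$ positions fail the first condition, and more than $10r$ satisfy the second.

**Step 1: if $\sigma\le0$, some index $t\ge1$ is live.** Suppose not. Set a position $i$ of block $0$ to zero. On $\mathcal E$ we have $S\subseteq\{0\}$, the index $0$ can only enter $S$, and $h_0\le0$ is unchanged. Neither $V$ nor $\sigma h$ decreases.

By (5), $\varphi\Pr[z_i\neq0]\le2\gamma$, so $\Pr[z_i\ne0]\le1/40$ for every such $i$. Hence $0$ is locked and $V=1$ on $\mathcal E$. This contradicts (4).

**Step 2: $v>0.8$, and some index is held.** Suppose $v\le0.8$. Then $q\le13\gamma$ and $\sigma<0$. Let $t\ge1$ be the largest live index, and let $s<t$ be the other live index, if there is one. Choose $i$ by (P) with $t'=s-1$, or with $t'=t-2$ if there is no $s$. Use the move that replaces the token $\kappa_{t,i}$ at position $i$ by zero.

On $\mathcal E$, the index $t$ can only leave $S$, the membership of $s$ is unchanged, and $h_t$ is unchanged. Also $d_{s-1}$ does not increase and $d_{s+1}$ does not decrease, so $h_s$ does not increase. By (3), $h_t\ge\max\{h_s,0\}$. So if $z$ does not clash, neither does $z'$, and $h$ does not increase. If $z$ clashes, then $-\chi+\sigma h$ starts at its minimum value $-1$.

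In both cases,
$$W(z')-W(z)\ge\varphi\mathbf 1[z_i=\kappa_{t,i}]-q.$$
The right side has mean at least $27\gamma$, contradicting (5). Thus $v>0.8$.

On $\mathcal E$, $V=1$ requires $d_t\le2r$ for a live $t$. The two blocks are independent, and each has at most one live index. If no index were held, we would get $v\le3/4+\gamma^2<0.8$.

**Step 3: $|\sigma|\ge\delta/2$.** Suppose not, so that $q\ge1/4$. Let $k$ be held, and let $t$ be the live index of the other block, if there is one. Define
$$\tilde V=\begin{cases}\mathbf 1[d_k\le2r]&\text{if there is no }t,\\ \mathbf 1[d_k\le2r\text{ or }d_t\le2r]&\text{if }|t-k|=1,\\ \mathbf 1[d_k\le2r\text{ and }d_t>4r]&\text{if }|t-k|\ge3.\end{cases}$$
On $\mathcal E$, we have $V=\tilde V$ before and after any move.

Each position $i$ has a token that maximizes $\tilde V$ whatever the other positions hold. In the block of $k$ it is $\kappa_{k,i}$. In the other block it is, in the three cases, any token, $\kappa_{t,i}$, or any token other than $\kappa_{t,i}$. Let $\Delta_i\ge0$ be the increase of $\tilde V$ when position $i$ is set to this token.

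On $\mathcal E$ this move creates no clash. If there is no clash beforehand, $h$ changes by at most $4w$, by (3). So $W$ increases by at least $q\Delta_i-2w\delta-\varphi$, and (5) gives $\mathbb E\Delta_i=O(w\gamma)$.

The variance of a $\{0,1\}$-valued function is at most its maximum minus its mean. The Efron–Stein inequality therefore gives
$$\mathrm{Var}\,\tilde V\le\sum_i\mathbb E\,\mathrm{Var}(\tilde V\mid z_{-i})\le\sum_i\mathbb E\Delta_i=O(w^2\gamma)=o(1).$$
Since $\mathbb E\tilde V\ge0.8-\gamma^2$, it follows that $v\ge0.95$. This contradicts (4).

**Step 4: advancing one key.** Let $e=\operatorname{sign}\sigma$, and let $k$ be held with $k+e\le L$. We show that no clash occurs on $\mathcal E$, before or after any move, and that $k+e$ is locked.

*(a) There is no clash.* Suppose the other block has a live index $t$ with $|t-k|\ge3$. Choose $i$ by (P) with $t'=k+e$, and replace $\kappa_{t,i}$ at position $i$ by $\kappa_{k+e,i}$. Work on $\mathcal E$.

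If $z$ clashes, then $-\chi+qV+\sigma h$ starts at its minimum. Otherwise $S=\{k\}$ before and after the move, and $V$ is unchanged. In that case, by (3), $\sigma h$ rises by at least $|\sigma|$ whenever $z_i=\kappa_{t,i}$. Hence
$$W(z')-W(z)\ge\tfrac\delta2\,\mathbf 1[V(z)=1,\ z_i=\kappa_{t,i}]-\varphi.$$
The event in the indicator has probability at least $0.8+0.5-1=0.3$. The right side thus has mean at least $16\gamma$, contradicting (5). So any live index of the other block is $k\pm1$.

*(b) If $k-e$ is near, then $k$ is locked.* Set a position $i$ in the block of $k$ to $\kappa_{k,i}$. On $\mathcal E$, we have $S=\{k-e,k\}$ before and after the move. The value $V$ does not decrease, and $h_k$ is unchanged. By (3), $e\,h_{k-e}$ rises by at least $1$ if the token changes. Therefore
$$W(z')-W(z)\ge(\delta/4-\varphi)\mathbf 1[z_i\ne\kappa_{k,i}]=80\gamma\,\mathbf 1[z_i\ne\kappa_{k,i}].$$
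By (5), each mismatch has probability at most $1/40$, so $k$ is locked.

*(c) The index $k+e$ is locked.* Set a position $i$ in the other block to $\kappa_{k+e,i}$, and work on $\mathcal E$. If $k$ is locked, then $V=1$ before and after the move. Otherwise $k-e$ is not near, by (b), and does not affect $V$. In both cases $V$ does not decrease.

Suppose the token changes. Then $e\,h_k$ rises by at least $1$, while $h_{k\pm1}$ are unchanged. With $S$ kept fixed, $e\,h$ rises by at least $1/2$, because $k\in S$ and $|S|\le2$. The set $S$ can change only by losing $k-e$ or gaining $k+e$. By (3), neither change lowers $e\,h$.

So $W$ rises by at least $80\gamma\,\mathbf 1[z_i\ne\kappa_{k+e,i}]$, and (5) shows that $k+e$ is locked.

**Conclusion.** Take a held index $k$, and suppose $e=-1$. If $k\ge1$, Step 4 gives $V=1$ on $\mathcal E$, contradicting (4). If $k=0$, then $-1$ is locked. By separation, $0$ is then the only live index, contradicting Step 1.

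Hence $e=1$. Repeated use of Step 4 shows that $L$ is held. ∎

The second lemma shows that the last key is expensive to find. Say that a query *hits* $t$ if $d_t\le4r=w/10$. Logarithms in entropies are to base $2$, and $H_2$ is the binary entropy. Since $H_2(0.1)<0.47$ and $A\ge2$, the number of possible values of a key that a fixed query hits is at most
$$2^{wH_2(0.1)}A^{0.1w}\le A^{0.57w}.\tag{6}$$

**Lemma B.2 (Slow discovery).** Let $T_0=\lfloor A/(2000\delta^2)\rfloor$ and $Q<LT_0/4$. Draw the keys at random, and answer each query $x$ with a fresh $\mathrm{Bernoulli}(f^\circ(x))$ variable. For any algorithm, the probability that one of its first $Q+1$ queries hits $L$ is $o(1)$.

*Proof.* Fix the algorithm's internal randomness, and pad it with dummy queries so that it never stops.

**A simulated oracle.** Define $u_s$ like $u$, but with $S(z)$ restricted to $\{0,\dots,s\}$. It depends only on $\kappa_{-1},\dots,\kappa_{s+1}$. The key $\kappa_{s+1}$ enters only through the term $d_{s+1}$ of $h_s$.

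The simulated oracle keeps a level $s$, initially $0$. On receiving a query, it first raises $s$ by one if $s<L$ and the query hits $s+1$. It then answers using $u_s$ in place of $u$.

When a query arrives at level $s$, the keys $\kappa_t$ with $t\ge s+2$ are independent of the history. By (6), the probability that any of the first $Q+1$ queries hits such an index $t\le L$ is at most
$$(Q+1)L\,A^{-0.43w}\le\gamma^{-4}A^{1-0.43w}=o(1).$$
Outside this event, the simulated and true oracles can be coupled to agree, and hitting $L$ means reaching level $L$. It remains to bound the probability that the simulation reaches level $L$.

**One level.** Call a level $s<L$ *short* if it is reached and then left after at most $T_0$ answers. Condition on $\kappa_{-1},\dots,\kappa_s$ and on the history up to the moment level $s$ is reached. The key $\kappa=\kappa_{s+1}$ is still uniform. We claim that the level is short with conditional probability at most $1/2$.

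Consider the process that gives the next $T_0$ answers from $u_s$, and let $D$ be the list of these answers. The list determines $T_0+1$ queries, starting with the first one answered at level $s$. Let $J$ be the index of the first of them that hits $s+1$, with $J=0$ if none does. A short level implies $J\ne0$.

Fix a position $i$ and condition on $\kappa_{-i}$, the other coordinates of $\kappa$. Let $P_j$ be the law of $D$ when the $i$-th coordinate is $j$. Let $P_\circ$ be its law when position $i$ always counts as a mismatch in $d_{s+1}$.

The Bernoulli means under $P_\circ$ and $P_j$ lie in $[1/4,3/4]$. They differ by at most $\delta/8$, and only on queries with $z_i=j$. The chain rule for relative entropy, in nats, gives
$$\mathrm{KL}(P_\circ\|P_j)\le\frac{\delta^2}{12}\,\mathbb E_\circ\#\{\text{answered queries with }z_i=j\}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_j\mathrm{TV}(P_j,P_\circ)\le\sqrt{\frac{\delta^2T_0}{24A}}\le\frac1{200}.$$
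By the triangle inequality, the posterior of the $i$-th coordinate is within expected total variation $1/100$ of uniform.

A law on $A$ points at distance $a$ from uniform has entropy at least $(1-a)\log A-H_2(a)$. This follows from Fano's inequality applied to a maximal coupling. Since $H_2$ is concave and $H_2(0.01)<0.09$, the $i$-th coordinate has entropy at least $0.9\log A$ given $D$ and the other coordinates. The chain rule then gives
$$H(\kappa\mid D)\ge0.9\,w\log A.$$

On the other hand, $H(J)\le\log(T_0+2)\le0.1\,w\log A$. With (6), this gives
$$H(\kappa\mid D)\le H(J)+H(\kappa\mid D,J)\le\big(1.1-0.43\Pr[J\ne0]\big)\,w\log A.$$
Hence $\Pr[J\ne0]\le0.2/0.43<1/2$, which proves the claim.

**All levels.** By the claim, the number of short levels is stochastically dominated by $\mathrm{Binomial}(L,1/2)$. Reaching level $L$ after at most $Q<LT_0/4$ answers requires more than $3L/4$ short levels. By Hoeffding's inequality, this has probability at most $e^{-L/8}=o(1)$. ∎

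### B.3 Proof of Theorem 3.4

Choose $C$ so that $n\ge2w+1$. Draw the keys, and create a dataset of $\lceil2\epsilon^{-2}\ln(2N^n/\epsilon)\rceil$ examples. For every prompt $x$ and example $\xi$, draw $\ell(x;\xi)$ independently from $\mathrm{Bernoulli}(f^\circ(x))$, and then keep it fixed. Give every client a copy of this dataset.

By Hoeffding's inequality and a union bound, $\max_x|f(x)-f^\circ(x)|\le\epsilon/2$ with probability at least $1-\epsilon$. On this event, gap at most $\epsilon$ for $f$ implies gap at most $2\epsilon$ for $f^\circ$. That is the hypothesis of Lemma B.1, since $\gamma=16\epsilon$.

Run the algorithm, and append one query drawn from its output distribution. The keys are separated with probability $1-o(1)$, and the algorithm succeeds with probability at least $2/3$. By Lemma B.1, the appended query hits $L$ with probability at least $1/3-o(1)$.

Repeating a prompt–example pair gives no information, so we may assume the algorithm never does so. Given the keys, and averaging over the dataset, its answers are then fresh Bernoulli variables with means $f^\circ(x)$. If $Q<LT_0/4$, Lemma B.2 bounds the hitting probability by $o(1)$, a contradiction. Therefore
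$$Q\ge\frac{LT_0}4=\Omega\Big(\frac{N}{\epsilon^3\log(1/\epsilon)}\Big).\qquad∎$$
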